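\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathsf{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Sharp Stability of Topological Time Series Features\\ under Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error of the featurization algorithm of Kim, Kim and Rinaldo, which computes persistence landscapes from the principal components of a time-delayed embedding. Their stability theorem contains a term that is first order in the noise, quadratic in the length of the record, and unbounded as the smallest positive signal eigenvalue tends to zero. Under the same assumptions, we replace it by second-order terms that do not depend on the length of the record and a fourth-order term that grows as its cube root. The new bound stays finite as the eigenvalue tends to zero. With two principal components it is attained, up to an absolute constant, at every noise level, eigenvalue threshold and delay, for all records with at least two delays' worth of windows. The proof rests on a sup-norm estimate for least squares on low-rank trajectory matrices. We also disprove the silhouette part of the original theorem and give a valid replacement.
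\end{abstract}

\noindent{\it Keywords:} stability theorem, persistence landscape, time-delayed embedding, principal component analysis, lower bounds

\section{Introduction}

Many time series are scalar measurements of a system with several degrees of freedom. Windows of such a series trace out a curve whose shape reflects the hidden dynamics \cite{Tak}. \textit{Topological data analysis} (TDA) turns this shape into features for a learning method. Since measurements are noisy and discrete, one needs to know how far the computed features can be from those of the signal.

Kim, Kim and Rinaldo \cite{KKR} proposed to embed the series in $\R^m$, keep $l$ principal components, and summarize the Rips persistence diagram by landscapes or silhouettes. Let the signal $f$ be $L_f$-Lipschitz on $[0,T]$, sampled with step $T/N$ and noise $\epsilon$. Put $\delta=\sqrt m\|\epsilon\|_\infty$ and $h=\sqrt mL_fT/N$. Suppose that the noiseless sampled windows span at most $l$ dimensions, and let $\lambda$ be the least positive eigenvalue of their second moment matrix. The main result of \cite{KKR} (Proposition 5.1 and Theorem 6) bounds the error by
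\begin{equation}\label{eq:old}
\delta+h+\frac{4(Nh)^2\delta+2Nh\,\delta^2}{\lambda}.
\end{equation}
The last term is the price of principal component analysis (PCA). It makes \eqref{eq:old} uninformative for long records and for signals with one weak component. In this paper we determine what that price should be.

\textbf{Related Work.}
The persistent homology of sliding windows was analyzed in \cite{PH}. Recently \cite{PAKK} gave confidence bounds that allow bounded noise, but no PCA step. For general point clouds, \cite{MKG} bounds the effect of a principal projection by the discarded eigenvalues of the unnormalized covariance, which grow with the sample size, and \cite{HIKL} studies a normalized PCA as the ambient dimension tends to infinity. We know of no improvement of \eqref{eq:old} for this algorithm, nor of any lower bound. For silhouettes, \cite{KL} proves stability in the $1$-Wasserstein distance under conditions on the persistences, and \cite{DP} explains the sensitivity of weighted summaries to points near the diagonal.

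Several of our tools are borrowed. That low-rank approximation needs no spectral gap is well known, and inequality \eqref{eq:proj} below is the perturbation projection bound; see \cite{LHZ}. Products of Hal\'asz polynomials are an established way to estimate exponential sums; see \cite{Erd}. Lemma \ref{lem:nuc} is the argument of Boyd and Doyle \cite{BD}, and counting long bars with a net follows \cite{CEHM}. Our Proposition \ref{prop:ls} is similar in spirit to Shadrin's theorem on spline projections \cite{Sha}.

\textbf{Contributions.}
Write $\mu=\max\{\lambda,4\delta^2\}$, and let $\tau$ be the delay and $n\le N$ the number of windows.
(1) For the same algorithm and assumptions, we bound the error of diagrams and landscapes by a constant depending only on $l$ times
\begin{equation}\label{eq:rate}
\delta+h+\frac{(\tau h)^{1/3}\,\delta^2}{\mu^{2/3}}+\frac{(nh)^{1/3}\,\delta^4}{\mu^{5/3}}.
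\end{equation}
The precise bound (Theorem \ref{thm:up}) never exceeds \eqref{eq:old}.
(2) We show that \eqref{eq:rate} is the exact order of the worst-case error for $l=2$ and $n\ge2\tau$ (Theorem \ref{thm:low}).
(3) We give explicit bounds that need no eigenvalue condition, and no rank condition (Corollary \ref{cor:free}).
(4) We show that no constant multiple of \eqref{eq:old} holds for silhouettes, and we prove a corrected bound (Theorem \ref{thm:sil}).

\section{Topological Data Analysis}

This section fixes notation and lists the facts we use. Unmarked norms are Euclidean or operator norms. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

\subsection{Rips complex and persistence diagrams}

For a compact set $Y\subset\R^m$, the Rips complex $R_Y(r)$ consists of the finite subsets of $Y$ with diameter less than $2r$. Let $D(Y)$ be its persistence diagram in a given degree $k$, over a fixed field. In degree zero we omit the infinite bar, which all diagrams share. A point $(b,d)$ has \emph{persistence} $d-b$. For $r<r'$, the rank of $H_kR_Y(r)\to H_kR_Y(r')$ is at least the number of points with $b<r$, $d>r'$, and at most the number with $b\le r$, $d\ge r'$ \cite{CSGO}.

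The bottleneck, Gromov--Hausdorff and Hausdorff distances satisfy \cite[Theorem 5.2]{CSO}
\begin{equation}\label{eq:stab}
d_B(D(Y),D(Y'))\le d_{GH}(Y,Y')\le d_H(Y,Y').
\end{equation}
The diagram of $M$ points has at most $M^{k+1}$ elements. Hence, if $Y$ is within Hausdorff distance $t$ of a set of $M$ points,
\begin{equation}\label{eq:count}
\#\{(b,d)\in D(Y):d-b>2t\}\le M^{k+1}.
\end{equation}

\subsection{Landscapes and Silhouettes}

Attach to $(b,d)$ the tent $\Lambda_{(b,d)}(t)=\max\{0,\min(t-b,d-t)\}$. The $j$-th \emph{landscape} $\LL_j(D)$ is the pointwise $j$-th largest tent of $D$. By \cite{Bub},
\begin{equation}\label{eq:land}
\|\LL_j(D)-\LL_j(D')\|_\infty\le d_B(D,D').
\end{equation}
The \emph{silhouette} $\phi^{(q)}(D)$ is the average of the tents with weights $(d-b)^q$ \cite{CFLRW}. It is zero when $D$ is empty.

\section{Homological distortion via PCA}\label{sec:pca}

In this section the signal is any ordered point cloud. Let $X=S+E$ be $n\times m$ matrices, identified with the sets of their rows, such that
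\begin{equation}\label{eq:cloud}
\|S_{i+1}-S_i\|\le h,\qquad \|E_i\|\le\delta,
\end{equation}
where $h,\delta>0$. Fix $1\le l<m$. As in \cite{KKR}, PCA returns a copy of $XP$, where $P$ is the orthogonal projector onto $l$ leading eigenvectors of $X^\top X$. Ties may be broken arbitrarily. The standing assumption is
\begin{equation}\label{eq:A}
\rank S\le l,\quad\text{and every positive eigenvalue of }S^\top S/n\text{ is at least }\lambda.\tag{A}
\end{equation}
We allow $\lambda=0$, and we set
\[
\mu=\max\{\lambda,4\delta^2\},\qquad \eta=\delta^2/\mu\le1/4 .
\]
Since $d_H(XP,SP)\le\delta$, the task is to compare $S$ with $SP$. Noise tilts the principal subspace, but a tilt by a small angle changes distances only to second order. Moreover, a slowly moving cloud cannot have one large residual without having many. These two observations give the first bound.

\begin{prop}\label{prop:one}
Under \eqref{eq:cloud} and \eqref{eq:A},
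\[
d_{GH}(S,SP)\le\eta\min\{2nh,\ (96\,nh\mu)^{1/3}\}.
\]
Under \eqref{eq:cloud} alone, $d_{GH}(S,SP)\le\big(\tfrac32nh(\sqrt{\lambda_{l+1}}+2\delta)^2\big)^{1/3}$, where $\lambda_{l+1}$ is the $(l+1)$-st largest eigenvalue of $S^\top S/n$.
\end{prop}

To first order, the residuals are given by the least squares fit of the noise on the columns of $S$. If that fit is locally bounded, the length $n$ enters only at order $\eta^2$. Let $H$ be the orthogonal projector onto the column space of $S$.

\begin{prop}\label{prop:two}
Assume \eqref{eq:cloud} and \eqref{eq:A}. Suppose that for some integer $1\le\tau\le n$ and some $\Gamma>0$,
\begin{equation}\label{eq:loc}
\|(Hy)_I\|\le\Gamma\sqrt\tau\,\|y\|_\infty
\end{equation}
for all $y\in\R^n$ and all sets $I$ of $\tau$ consecutive row indices. Then
\[
d_{GH}(S,SP)\lesssim\Gamma\delta\eta^{1/2}+\Gamma^{2/3}(\tau h\mu)^{1/3}\eta+(nh\mu)^{1/3}\eta^2 .
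\]
\end{prop}

\section{Methodology}\label{sec:meth}

\subsection{Time-delayed embedding and the algorithm}

Let $\Delta=T/N$. We observe $x_i=f(i\Delta)+\epsilon_i$ for $0\le i\le N$. Fix an integer delay $\tau\ge1$ with $n=N+1-(m-1)\tau\ge2$. The windows that fit in $[0,T]$ form the curve
\[
\X=\{SWf(t):0\le t\le(n-1)\Delta\},\qquad SWf(t)=\big(f(t+j\tau\Delta)\big)_{j=0}^{m-1}.
\]
The \emph{trajectory matrix} of $x$ has entries $X_{ij}=x_{i+j\tau}$ for $0\le i<n$ and $0\le j<m$. Define $S$ and $E$ in the same way from the samples of $f$ and from $\epsilon$. Then \eqref{eq:cloud} holds whenever
\begin{equation}\label{eq:B}
\sqrt m\,\|\epsilon\|_\infty\le\delta,\qquad \sqrt m\,L_fT/N\le h.\tag{B}
\end{equation}
Algorithm 1 of \cite{KKR} computes $D_X=D(XP)$ and outputs values of its landscapes or silhouettes. The target is $D_f=D(\X)$.

\subsection{Least squares on a trajectory matrix}

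For an arbitrary matrix, even of rank one, \eqref{eq:loc} may require $\Gamma\asymp\sqrt{n/\tau}$. Our main technical result is that trajectory matrices behave much better.

\begin{prop}\label{prop:ls}
Let $S$ be the trajectory matrix of any real sequence, with delay $\tau\le n$ and rank $r<m$. Then \eqref{eq:loc} holds with $\Gamma=Cr^4$.
\end{prop}

The constant does not depend on $n$, $m$, $\tau$ or the conditioning of $S$. In particular, the sequence may contain growing modes, decaying modes and arbitrarily close frequencies.

\section{Stability Analysis}\label{sec:main}

We now state the stability theorem. Its assumptions are those of \cite[Proposition 5.1]{KKR}.

\begin{theorem}\label{thm:up}
Assume \eqref{eq:A} and \eqref{eq:B}. In every homological degree and for every $j$,
\[
\|\LL_j(D_X)-\LL_j(D_f)\|_\infty\le d_B(D_X,D_f)\le\mathcal B:=\delta+\frac h2+\min\{\mathcal E_1,\mathcal E_2\},
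\]
where
\begin{align*}
\mathcal E_1&=\eta\min\{2nh,\ (96\,nh\mu)^{1/3}\},\\
\mathcal E_2&=C\Big(l^4\delta\eta^{1/2}+l^{8/3}(\tau h\mu)^{1/3}\eta+(nh\mu)^{1/3}\eta^2\Big).
\end{align*}
\end{theorem}

Since $\mathcal E_1\le2Nh\delta^2/\lambda$, this bound is always smaller than \eqref{eq:old}, and the term $4(Nh)^2\delta/\lambda$ can simply be deleted there. The estimate $\mathcal E_2$ gives \eqref{eq:rate}. For fixed $l,\tau,h,\lambda$ and small noise, the price of PCA falls from order $\delta N^2$ to order $\delta^2+\delta^4N^{1/3}$. The eigenvalue and the rank condition can also be removed.

\begin{cor}\label{cor:free}
If $\rank S\le l$, then
\[
d_B(D_X,D_f)\le\sqrt m\Big(\|\epsilon\|_\infty+\big(6L_fT\|\epsilon\|_\infty^2\big)^{1/3}+\frac{L_fT}{2N}\Big).
\]
Under \eqref{eq:B} alone, $d_B(D_X,D_f)\le\delta+h/2+\big(\tfrac32nh(\sqrt{\lambda_{l+1}}+2\delta)^2\big)^{1/3}$.
\end{cor}

The next theorem shows that \eqref{eq:rate} cannot be reduced, even for the first landscape.

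\begin{theorem}\label{thm:low}
Let $l=2$. For all $\delta,h>0$, $\lambda\ge0$ and integers $\tau\ge1$, $n\ge2\tau$, there are $m\ge3$, $f$ and $\epsilon$ satisfying \eqref{eq:A} and \eqref{eq:B}, with $N\le7n$, such that in degree zero or one
\[
\|\LL_1(D_X)-\LL_1(D_f)\|_\infty\ge c\Big(\delta+h+(\tau h\mu)^{1/3}\eta+(nh\mu)^{1/3}\eta^2\Big).
\]
\end{theorem}

The third term comes from a periodic signal with short bursts, and the fourth from a transient. Taking $\lambda=0$ shows that the exponent $2/3$ of the noise in Corollary \ref{cor:free} is optimal, even for $\tau=1$. Thus PCA can amplify bounded noise by an arbitrarily large factor.

Theorem 6 of \cite{KKR} also asserts \eqref{eq:old} for silhouettes. This overlooks that the weights change with the diagram.

\begin{theorem}\label{thm:sil}
(a) Let $q>2$. There are $c_q>0$ and noiseless examples with $m=3$, $l=\rank S=2$, $h=\sqrt3$ and arbitrarily large $n$ for which, in degree one,
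\[
\|\phi^{(q)}(D_X)-\phi^{(q)}(D_f)\|_\infty\ge c_q\,n^{1/q}h .
\]
(b) Under \eqref{eq:A} and \eqref{eq:B}, in degree $k$ and for $q\ge k+2$,
\[
\|\phi^{(q)}(D_X)-\phi^{(q)}(D_f)\|_\infty\le\big(1+2q\,n^{(k+1)/q}\big)\mathcal B .
\]
\end{theorem}

Without noise \eqref{eq:old} equals $h$, so (a) contradicts it. By (b), the choice $q\asymp(k+1)\log n$ recovers the landscape bound up to a logarithmic factor. All proofs are in the Appendix.

\section{Conclusion}

We have shown that the error of topological featurization after PCA is governed by \eqref{eq:rate}. Weak signal components do not make it diverge, and the length of the record matters only at fourth order in the noise. The lower bound is proved for $l=2$, with an embedding dimension chosen by the construction. We have not determined the best dependence on $l$, the worst case for each prescribed $m$, or the best power of $n$ for silhouettes. Our noise is bounded but otherwise arbitrary, and random noise may allow smaller errors.

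\appendix
\section*{\centerline{APPENDIX}}

Throughout, $V\subset\R^m$ is the span of the rows of $S$ and $P_0$ is the orthogonal projector onto $V$. We put $Q=\mathrm{Id}-P$ and $Q_0=\mathrm{Id}-P_0$.

\section{Proofs of Section \ref{sec:pca}}

\begin{lemma}\label{lem:osc}
If a finite real sequence satisfies $|u_{i+1}-u_i|\le g$, then $(\max u-\min u)^3\le12g\|u\|^2$. Consequently, under \eqref{eq:cloud}, every $m\times m$ matrix $A$ satisfies
\[
\max_{i,j}\|A(S_i-S_j)\|^3\le12h\|A\|\,\|SA^\top\|^2 .
\]
\end{lemma}

\begin{proof}
We have $|u_{i+1}^3-u_i^3|\le\frac32g(u_i^2+u_{i+1}^2)$. Summing gives $b^3-a^3\le3g\|u\|^2$ for $b=\max u$ and $a=\min u$. Also $b^3-a^3\ge(b-a)^3/4$. For the second claim take $u=SA^\top v$ and maximize over unit vectors $v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Pairing $S_i$ with $PS_i$ gives
\begin{equation}\label{eq:dist}
d_{GH}(S,SP)\le\frac12\max_x\big(\|x\|-\|Px\|\big)\le\frac12\max_x\frac{\|Qx\|^2}{\|x\|},
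\end{equation}
where $x$ runs over the nonzero differences $S_i-S_j$. We have $\|E\|\le\sqrt n\delta$, and $\|XQ\|$ is the $(l+1)$-st singular value of $X$. Weyl's inequality therefore yields
\begin{equation}\label{eq:proj}
\|XQ\|\le\sqrt n\big(\sqrt{\lambda_{l+1}}+\delta\big),\qquad\|SQ\|\le\sqrt n\big(\sqrt{\lambda_{l+1}}+2\delta\big).
\end{equation}
The second assertion follows from \eqref{eq:dist}, the bound $\|Qx\|\le\|x\|$, and Lemma \ref{lem:osc} with $A=Q$.

Now assume \eqref{eq:A}, so that $\lambda_{l+1}=0$. Let $s=\|QP_0\|\le1$. Since $\sqrt{n\lambda}\,s\le\|SQ\|\le2\sqrt n\delta$, we get
\begin{equation}\label{eq:sin}
s\le2\sqrt\eta .
\end{equation}
Hence $d_{GH}(S,SP)\le\sqrt\eta\max_x\|Qx\|$. On the one hand, $\|Qx\|\le2\sqrt\eta\,nh$. On the other hand, Lemma \ref{lem:osc} with $A=QP_0$ gives $\|Qx\|^3\le12h\cdot2\sqrt\eta\cdot4n\delta^2=96nh\mu\,\eta^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
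If $\lambda\le4\delta^2$, then $\eta=1/4$ and Proposition \ref{prop:one} suffices. So let $\mu=\lambda$, and let $G$ be the pseudoinverse of $S^\top S$. Then $\|G\|\le(n\mu)^{-1}$, $\|SG\|\le(n\mu)^{-1/2}$ and $H=SGS^\top$. Every $x\in V$ satisfies $x=(X-E)^\top SGx$, so
\[
Qx=A_1x+A_2x,\qquad A_1=-QE^\top SG,\qquad A_2=QX^\top SG .
\]
Because $Q$ commutes with $X^\top X$, we have $QX^\top S=(XQ)^\top XQ-(XQ)^\top E$. By \eqref{eq:proj} this matrix has norm at most $2n\delta^2$. Therefore
\[
\|A_1\|\le\sqrt\eta,\qquad\|A_2\|\le2\eta,\qquad\|SA_2^\top\|\le2\eta\sqrt{n\mu}.
\]
Using $\|Qx\|^2\le2\|A_1x\|^2+2\|A_2x\|^2$ in \eqref{eq:dist}, we obtain
\begin{equation}\label{eq:split}
d_{GH}(S,SP)\le\sqrt\eta\max_x\|A_1x\|+2\eta\max_x\|A_2x\|.
\end{equation}
Lemma \ref{lem:osc} gives $\max_x\|A_2x\|\le(96nh\mu)^{1/3}\eta$.

For $A_1$, take a unit vector $v$ and put $u=SA_1^\top v=-H(EQv)$. Since $\|EQv\|_\infty\le\delta$, condition \eqref{eq:loc} gives $\|u_I\|\le\Gamma\sqrt\tau\delta$ on every set $I$ of $\tau$ consecutive indices. In particular $|u_i|\le\Gamma\delta$ for some $i\in I$. The increments of $u$ are at most $h\sqrt\eta$, so Lemma \ref{lem:osc}, applied on each $I$, gives
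\[
\|u\|_\infty\le\Gamma\delta+\big(12h\sqrt\eta\,\Gamma^2\tau\delta^2\big)^{1/3}=\Gamma\delta+(12\Gamma^2\tau h\mu)^{1/3}\sqrt\eta .
\]
Twice this number bounds $\max_x\|A_1x\|$. Substituting in \eqref{eq:split} completes the proof.
\end{proof}

\section{Proofs of Section \ref{sec:meth}}

We use two classical results.

\smallskip
\noindent\textbf{Hal\'asz's polynomial} (see \cite{Erd}, and \cite{LSV} for the best constant). For each integer $d\ge1$ there is a polynomial $p_d$ of degree at most $d$ with $p_d(0)=1$, $p_d(1)=0$ and $|p_d(z)|\le e^{2/d}$ for $|z|\le1$.

\smallskip
\noindent\textbf{The Beurling--Lax--Potapov theorem} \cite[Chapter 2]{Pel}. A closed subspace of the Hardy space $H^2(\C^\tau)$ that has finite codimension $s$ and is invariant under multiplication by $z$ equals $\Theta H^2(\C^\tau)$, where
\begin{equation}\label{eq:BP}
\Theta(z)=\prod_{k=1}^s\Big(\mathrm{Id}-v_kv_k^*+\frac{z-w_k}{1-\bar w_kz}\,v_kv_k^*\Big),\qquad\|v_k\|=1,\quad|w_k|<1 .
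\end{equation}
Note that $\Theta(z)$ is unitary for $|z|=1$.

\begin{lemma}\label{lem:nuc}
A block Hankel matrix $F=(F_{a+b})_{0\le a,b\le D}$ satisfies $\sum_{j=0}^{2D}\|F_j\|\le2\rank(F)\|F\|$.
\end{lemma}

\begin{proof}
The blocks in positions $(a,a)$ lie in distinct block rows and columns. Their top singular vectors thus give orthonormal systems $(x_a)$ and $(y_a)$ with $\sum_a\|F_{2a}\|=\sum_ax_a^*Fy_a$. This is at most the nuclear norm of $F$, hence at most $\rank(F)\|F\|$. The positions $(a,a+1)$ account for the odd indices in the same way.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
We may assume $r\ge1$. By duality it suffices to show $\|H\xi\|_1\lesssim r^4\sqrt\tau$ for every unit vector $\xi$ supported in $I$. Put $K=H\xi$. Extend vectors in $\C^n$ by zero, and cut a sequence $u$ into blocks $u^{(j)}=(u_{j\tau},\dots,u_{j\tau+\tau-1})$. Let block $j_0$ contain $\max I$, and put $\kappa_j=\|K^{(j_0+j)}\|$. We will prove
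\begin{equation}\label{eq:goal}
\sum_{j\ge0}\kappa_j\lesssim r^4 .
\end{equation}
This bounds the $\ell_1$ norm of $K$ to the right of $I$ by $Cr^4\sqrt\tau$. Reversing time reverses the rows and the columns of $S$, so the same bound holds to the left of $I$. On $I$ the norm is at most $\sqrt\tau$.

\smallskip
\emph{Step 1: the column space is shift-invariant, except near its end.}
Let $\pi_0,\pi_1:V\to\R^{m-1}$ delete the last and the first coordinate, respectively. Then $\pi_0S_{i+\tau}=\pi_1S_i$. Since $V\ne\R^m$, there is a real $t$ with $(1,t,\dots,t^{m-1})\notin V$. For this $t$ the map $\pi_1-t\pi_0$ is injective. Let $R$ be a left inverse and put $M=R\pi_0:V\to V$. Then
\[
MS_{i+\tau}=(\mathrm{Id}+tM)S_i\qquad(0\le i<n-\tau).
\]
Split $V=V'\oplus V''$ into invariant subspaces on which $M$ is invertible and nilpotent, respectively, and write $S_i=S_i'+S_i''$. On $V''$ we have $S_i''=(\mathrm{Id}+tM)^{-1}MS_{i+\tau}''$, so $S_i''=0$ for $i<n-r\tau$. On $V'$ we have $S'_{i+\tau}=(M^{-1}+t\,\mathrm{Id})S_i'$, and we use this to define $S_i'$ for all $i\ge0$.

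Let $U\subset\C^n$ be the complexified column space of $S$. Let $U'$ be the space of sequences $(\varphi(S_i'))_{i\ge0}$, with $\varphi:V'\to\C$ real-linear. We have shown that:
\begin{itemize}
\item $\dim_\C U'\le r$, and $U'$ is invariant under the shift $(Zu)_i=u_{i+\tau}$;
\item the restriction to $[0,n)$ of any element of $U'$ belongs to $U$;
\item every element of $U$ agrees on $[0,n-r\tau)$ with an element of $U'$.
\end{itemize}
Write $U'=U_-\oplus U_+$, where the eigenvalues of $Z$ have modulus less than one on $U_-$ and at least one on $U_+$. Denote the latter eigenvalues, with multiplicity, by $\zeta_k$. Elements of $U_-$ decay exponentially.

\smallskip
\emph{Step 2: projection on the half-line.}
Identify $u\in\ell_2$ with $\sum_ju^{(j)}z^j\in H^2(\C^\tau)$, so that $Z^*$ is multiplication by $z$. Then $U_-^\perp=\Theta H^2(\C^\tau)$, with $\Theta=\sum_j\Theta_jz^j$ as in \eqref{eq:BP} and $s=\dim U_-$.

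Each matrix $(\Theta_{a+b+1})_{0\le a,b\le D}$ is a submatrix of multiplication by $\Theta$ on $L^2$, so it has norm at most one. Its columns are truncations of vectors $Z^{b+1}(\Theta v)$ with $v\in\C^\tau$. These vectors are orthogonal to $\Theta H^2$, so they lie in $U_-$ and the rank is at most $r$. Lemma \ref{lem:nuc} gives $\sum_j\|\Theta_j\|\le1+2r$.

The projection of $\xi$ onto $U_-^\perp$ is $g=\Theta\psi$, where $\psi^{(j)}=\sum_{k\ge0}\Theta_k^*\xi^{(j+k)}$. Thus $\psi$ is a polynomial of degree at most $j_0$. Since $\xi$ meets at most two blocks,
\begin{equation}\label{eq:g}
\sum_j\|g^{(j)}\|\le\sqrt2\,(1+2r)^2 .
\end{equation}

\emph{Step 3: a tail bound.}
We claim that
\begin{equation}\label{eq:tail}
\sum_{j\ge J}\kappa_j^2\lesssim\frac{r^6}{J+1}\qquad(J\ge0).
\end{equation}
For $J<8r^2$ this follows from $\|K\|\le1$, and for $(j_0+J)\tau\ge n$ the sum is zero. In the remaining case let $d=\lfloor J/(2r)\rfloor\ge4r$ and
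\[
\Omega(z)=\prod_kp_d(\bar w_kz)\prod_kp_d(z/\bar\zeta_k).
\]
There are at most $r$ factors, and $\Omega(0)=1$. Hence
\[
\|\Omega-1\|_{H^2}^2=\|\Omega\|_{H^2}^2-1\le e^{4r/d}-1\lesssim r^2/J .
\]
The first product cancels the denominators in \eqref{eq:BP}. So $\Omega g$ is a polynomial of degree at most $j_0+rd\le j_0+J-r-1$, and as a sequence it is supported in $[0,n-r\tau)$. It lies in $\Theta H^2$, so it is orthogonal to $U_-$. It is also $\prod_k(1-z/\bar\zeta_k)$ times a polynomial, and $\prod_k(1-Z/\zeta_k)$ annihilates $U_+$, so it is orthogonal to $U_+$. By Step 1, $\Omega g$ belongs to the orthogonal complement $\mathcal M$ of $U$ in $\C^n$.

Step 1 also gives $\mathcal M\subset U_-^\perp$. So $g$ and $\xi$ have the same projection onto $\mathcal M$, namely $\xi-K$. By \eqref{eq:g},
\[
\|\xi-K-\Omega g\|\le\|g-\Omega g\|\le\|1-\Omega\|_{H^2}\sum_j\|g^{(j)}\|\lesssim r^3/\sqrt J .
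\]
Both $\xi$ and $\Omega g$ vanish from block $j_0+J$ on, which proves \eqref{eq:tail}.

\smallskip
\emph{Step 4: summation.}
Fix $a\ge0$. Split the range of $b+1$ into $[1,a+1]$ and the intervals $(2^t(a+1),2^{t+1}(a+1)]$, $t\ge0$. Cauchy--Schwarz and \eqref{eq:tail} on each piece give
\[
\sum_{b\ge0}\kappa_{a+b}(b+1)^{-1/4}\lesssim r^3(a+1)^{-1/4}\Big(1+\sum_{t\ge0}2^{-t/4}\Big).
\]
By Schur's test the scalar matrix $(\kappa_{a+b})$ has norm $\lesssim r^3$. Hence so does each block matrix $F=(K^{(j_0+a+b)})_{0\le a,b\le D}$.

Take the largest $D$ for which block $j_0+2D$ lies in $[0,n-r\tau)$. By Step 1 the columns of $F$ are truncations of elements of $U'$, so $\rank F\le r$. Lemma \ref{lem:nuc} gives $\sum_{j\le2D}\kappa_j\lesssim r^4$. At most $r+2$ further $\kappa_j$ are nonzero, and each is at most one. If no such $D\ge0$ exists, at most $r+1$ of the $\kappa_j$ are nonzero. This proves \eqref{eq:goal}.
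\end{proof}

\section{Proofs of Section \ref{sec:main}}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:up} and Corollary \ref{cor:free}]
The map $SWf$ is $\sqrt mL_f$-Lipschitz, so $d_H(S,\X)\le h/2$. By \eqref{eq:stab},
\[
d_B(D_X,D_f)\le\delta+d_{GH}(SP,S)+h/2 .
\]
Proposition \ref{prop:one} bounds the middle term by $\mathcal E_1$. If $n\ge\tau$, Propositions \ref{prop:two} and \ref{prop:ls} bound it by $\mathcal E_2$. If $n<\tau$, then $\mathcal E_1\le\mathcal E_2$ for $C\ge5$. The landscape bound is \eqref{eq:land}. For the corollary, take $\lambda=0$ in $\mathcal E_1$ and use $n\le N$, or apply the second part of Proposition \ref{prop:one}.
\end{proof}

\subsection{The lower bound}

We first need a way to find long bars.

\begin{lemma}\label{lem:wind}
Let $Y$ be a compact subset of a Euclidean plane, and let $p_1,\dots,p_K$ be points of the plane at distance at least $R$ from $Y$. Let $0\le g<R$. Suppose that for each $j$ there is a path in $Y$, with endpoints at most $g$ apart, which after closing by a segment has winding number $\pm1$ about $p_j$ and $0$ about the other points. Then in degree one $D(Y)$ has at least $K$ points with $b\le g/2$ and $d\ge R/2$.
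\end{lemma}

\begin{proof}
The convex hull of a simplex of $R_Y(R/2)$ contains no $p_j$. So linear extension maps this complex into the punctured plane. For $g/2<r<R/2$, fine subdivisions of the paths, with their closing edges, are cycles of $R_Y(r)$. Their images are independent in the homology of the punctured plane. Hence $H_1R_Y(r)\to H_1R_Y(R/2)$ has rank at least $K$. Let $r\downarrow g/2$, noting that there are finitely many long bars by \eqref{eq:count}.
\end{proof}

Next, a slight contraction of a set with a long bar must move its first landscape, even if the contraction is not a similarity.

\begin{lemma}\label{lem:contr}
For each $c_0\in(0,1)$ there is $c_1>0$ with the following property. Let $Y$ be a compact subset of a plane $V$, with diameter $a>0$ and a degree-one point of persistence at least $c_0a$. Let $P$ be linear, with $(1-c_1)\|x\|\le\|Px\|\le(1-\alpha)\|x\|$ on $V$ for some $\alpha>0$. Then, in degree one,
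\[
\|\LL_1(D(Y))-\LL_1(D(PY))\|_\infty\ge c_1\alpha a .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:count} applied to a $(c_0a/5)$-net, $D(Y)$ has at most $K=K(c_0)$ points of persistence at least $c_0a/2$. Put $c_1=c_0/(8K)$ and $e=c_1\alpha a$. Suppose that the landscapes are at distance less than $e$.

Let $(b,d)\in D(Y)$ have persistence at least $c_0a/2$. Evaluating the landscapes at $(b+d)/2$ shows that $D(PY)$ has a point with birth less than $b+e$ and death greater than $d-e$. Identify the vertex sets $Y$ and $PY$, and put $b'=(b+e)/(1-c_1)$ and $d'=(d-e)/(1-\alpha)$. Since $b\le a/2$ and $e<\alpha d$, we have $b'\le b+3c_1a<d<d'$. The inclusions
\[
R_{PY}(b+e)\subset R_Y(b')\subset R_Y(d')\subset R_{PY}(d-e)
\]
compose to a map that is nonzero on $H_1$. So $D(Y)$ has a point with birth at most $b+3c_1a$ and death strictly greater than $d$.

Start from the point in the hypothesis and apply this $K$ times. We obtain $K+1$ points with distinct deaths, all of persistence at least $c_0a-3Kc_1a\ge c_0a/2$. This contradicts the choice of $K$.
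\end{proof}

For short delays, the long bar will come from a damped oscillation. Let $P_1$ be the orthogonal projector of $\R^m$ onto the span of $(\cos(2\pi j/m))_j$ and $(\sin(2\pi j/m))_j$. For $\rho>0$ put $\zeta=\ii-\rho$ and
\[
\sigma(s)=-\ii e^{\zeta s},\qquad\Phi_m(z)=m^{-1/2}\big(\re(ze^{\zeta(j/m-1/2)})\big)_{j=0}^{m-1}\qquad(z\in\C).
\]

\begin{lemma}\label{lem:spiral}
There are absolute constants $\rho\in(0,1)$ and $m_0\ge4$ such that for all $m\ge m_0$:
\begin{itemize}
\item[(a)] $\|\Phi_m(z)\|\asymp|z|$;
\item[(b)] for every $s_1\ge2\pi$, the set $\Phi_m(\sigma([0,s_1]))$ has a degree-one point of persistence $\gtrsim1$;
\item[(c)] with $V=\Phi_m(\C)$, we have $\|Q_0P_1y\|\gtrsim\|y\|$ for all $y\in V$.
\end{itemize}
\end{lemma}

\begin{proof}
As $m\to\infty$, the quadratic form $\|\Phi_m(z)\|^2$ converges to the positive definite form
\[
\|z\|_\rho^2=\int_{-1/2}^{1/2}\big(\re(ze^{\zeta s})\big)^2\,ds .
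\]
This gives (a) for any fixed $\rho$. As $\rho\to0$, $\|x+\ii y\|_\rho^2$ tends to $(1-\beta^2)x^2+\beta^2y^2$, where $\beta^2=\int_{-1/2}^{1/2}\sin^2s\,ds\le1/12$.

For (b), let $p=e^{-3\pi\rho/2}$. The path $\sigma([0,2\pi])$, closed by a segment, winds once about $0$ and meets the positive real axis only at $e^{-\pi\rho/2}>p$. So it winds once about $p$. In the norm $\|\cdot\|_\rho$, its endpoints are at distance $g=(2\beta+o(1))\pi\rho$ as $\rho\to0$.

Suppose that $s\ge0$ and $\|\sigma(s)-p\|_\rho\le\pi\rho$. Comparing moduli gives $s=O(1)$. Comparing arguments gives $s=\pi/2+2\pi j+O(\rho)$ for an integer $j$. Hence $\re(\sigma(s)-p)=\pi\rho(1-2j)+O(\rho^2)$. The distance from $p$ to the whole spiral is therefore at least $R=(\sqrt{1-\beta^2}-o(1))\pi\rho$. Since $4\beta^2<1-\beta^2$, we can fix $\rho$ with $g<R$. For large $m$ this inequality persists, with a fixed margin, in the norm $\|\Phi_m(\cdot)\|$. Lemma \ref{lem:wind} gives (b).

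For (c), it suffices that both principal angles between $V$ and the range of $P_1$ stay away from $0$ and $\pi/2$. By convergence of Gram matrices, they tend to the angles between the planes $\{\re(ze^{\zeta s})\}$ and $\{\re(ze^{2\pi\ii s})\}$ in $L^2[0,1]$. These planes meet only at zero, because distinct exponentials are independent. Moreover, for $z\ne0$,
\[
\int_0^12\re(ze^{\zeta s})\,e^{2\pi\ii s}\,ds=\frac{z(e^\zeta-1)}{\zeta+2\pi\ii}+\frac{\bar z(e^{\bar\zeta}-1)}{\bar\zeta+2\pi\ii}\ne0,
\]
because the two terms have different moduli. So no nonzero vector of the first plane is orthogonal to the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We take $T=N$, so that $\Delta=1$. Put $F_1=(\tau h\mu)^{1/3}\eta$ and $F_2=(nh\mu)^{1/3}\eta^2$. We choose a large constant $C_1$, then a constant $C_2$ large in terms of $C_1$, and set $\nu=C_1\mu$. Implied constants depend on neither. We construct examples whose errors are at least a constant times:
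\begin{itemize}
\item $\max\{\delta,h\}$, always (Step 1);
\item $F_1$, if $F_1\ge C_2(\delta+h)$ (Step 3);
\item $F_2$, if $F_2\ge C_2(\delta+h+F_1)$ (Step 4).
\end{itemize}
The last applicable item on this list then proves the theorem.

\smallskip
\emph{Step 1: the terms $\delta$ and $h$.}
Take $m=3$ and degree zero, where $D_f$ is empty because $\X$ is connected. Let $f$ be a large constant, let $\epsilon_0=\delta/\sqrt3$, and let the other $\epsilon_i$ vanish. Then $X$ consists of two points at distance $\delta/\sqrt3$, and $XP=X$. The error is $\gtrsim\delta$.

Next let $\epsilon=0$ and $f(t)=he^{\beta t-1}/(\sqrt3\beta)$, with $0<\beta\le1/N$ small. Then $S$ has rank one and \eqref{eq:A}, \eqref{eq:B} hold. The rows lie on a line with gaps at least $h/e$, so the error is $\gtrsim h$.

\smallskip
\emph{Step 2: a criterion.}
Write $\Sigma_0=S^\top S/n$ and $\Sigma=X^\top X/n=\Sigma_0+W$. Suppose that an example satisfies \eqref{eq:B}, that $\X$ lies in the plane $V$, and that for some $a,w>0$:
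\begin{itemize}
\item[(i)] $\X$ has diameter $\lesssim a$ and a degree-one point of persistence $\gtrsim a$;
\item[(ii)] both eigenvalues of $\Sigma_0$ on $V$ are $\asymp\nu$;
\item[(iii)] $\|W\|\lesssim w$, and $\|Q_0Wy\|\gtrsim w\|y\|$ for all $y\in V$.
\end{itemize}
For large $C_1$, (ii) implies \eqref{eq:A}. The projectors $P$ and $P_0$ have equal rank, so $s=\|QP_0\|=\|Q-Q_0\|$. The argument for \eqref{eq:sin} gives $s\lesssim\delta/\sqrt\nu\le C_1^{-1/2}$.

For a unit vector $y\in V$ we have $Q\Sigma_0y=\Sigma Qy-QWy$. Weyl's inequality gives $\|\Sigma Q\|\le\|W\|$, so $\|\Sigma Qy\|\le s\|W\|$. Hence, for large $C_1$,
\[
\|Q\Sigma_0y\|\ge\|Q_0Wy\|-2s\|W\|\gtrsim w .
\]
By (ii), $(w/\nu)\|x\|\lesssim\|Qx\|\le s\|x\|$ for all $x\in V$. So Lemma \ref{lem:contr} applies to $\X$ with $\alpha\gtrsim w^2/\nu^2$, again for large $C_1$. Since $d_H(XP,P\X)\le\delta+h/2$, we conclude that
\begin{equation}\label{eq:crit}
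\|\LL_1(D_X)-\LL_1(D_f)\|_\infty\ge c\,aw^2/\nu^2-\delta-h/2 .
\end{equation}

\emph{Step 3: a periodic signal.}
Assume $F_1\ge C_2(\delta+h)$, and let $a=(\tau h\nu)^{1/3}\ge F_1/\eta$. Then $a\ge C_2h$ and $a\ge C_2\mu/\delta\ge C_2\sqrt\mu$. So $a/h$ is large and $a/(h\tau)=\nu/a^2$ is small.

Let $\gamma:[0,\tau]\to\R^2$ start at the origin and go once around the boundary of $[0,a]^2$ at speed $h/2$, stopping on the way at $(\sqrt\nu,0)$ for all of the spare time. Let $I$ be the set of integer times during the stop. Then $|I|\ge\tau-8a/h-1\ge\tau/2$. Take $m=4\lceil n/\tau\rceil\ge8$, so that $N\le7n$. Define a $2\tau$-periodic signal by
\[
\big(f(t),f(t+\tau)\big)=\sqrt{2/m}\;\gamma(t),\qquad0\le t\le\tau .
\]
It is continuous, and $\sqrt mL_f\le h$. Let $e_1,e_2$ be the normalized indicators of the even and the odd coordinates. In this basis $SWf$ follows $\gamma$ and its mirror image in the diagonal, alternately. So $\X$ is the boundary of the square, and (i) follows from Lemma \ref{lem:wind}.

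Let $J_1$ and $J_2$ be the sets of row indices $i$ with $i\bmod\tau\in I$ and with $\lfloor i/\tau\rfloor$ even and odd, respectively. Each has at least $n/8$ elements, and $S_i=\sqrt\nu\,e_k$ for $i\in J_k$. The other rows have norm $\lesssim a$ and form a fraction $\lesssim a/(h\tau)=\nu/a^2$ of all rows. This gives (ii).

Define
\begin{equation}\label{eq:noise}
\epsilon_i=\delta m^{-1/2}\cos\big(2\pi\lfloor i/\tau\rfloor/m\big)
\end{equation}
when $i\bmod\tau\in I$ and $\lfloor i/\tau\rfloor$ is even, and $\epsilon_i=0$ otherwise. Rows of $E$ outside $J_1\cup J_2$ vanish. For $i\in J_k$ and $b=\lfloor i/\tau\rfloor$, the row $E_i$ is the restriction of $(\delta m^{-1/2}\cos(2\pi(b+j)/m))_j$ to the support of $e_k$. It is orthogonal to $V$ and has norm $\delta/2$. For fixed $k$ these rows lie in one plane, at angles $2\pi b/m\in[0,\pi/2]$. Thus
\[
We_k=\frac{\sqrt\nu}{n}\sum_{i\in J_k}E_i
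\]
is orthogonal to $V$ and has norm $\gtrsim\delta\sqrt\nu$. The vectors $We_1$ and $We_2$ have disjoint supports. Also $\|W\|\lesssim\delta\sqrt\nu+\delta^2\lesssim\delta\sqrt\nu$. So (iii) holds with $w=\delta\sqrt\nu$. The first term of \eqref{eq:crit} is $cC_1^{-2/3}F_1$, which is at least $2(\delta+h)$ for large $C_2$.

\smallskip
\emph{Step 4: a transient.}
Assume $F_2\ge C_2(\delta+h+F_1)$, and let $a=(nh\nu)^{1/3}\ge F_2/\eta^2$. As before, $a\ge C_2h$ and $a\ge C_2\mu/\delta\ge C_2\sqrt\mu$. Also $n/\tau\ge C_2^3$. So, by the choice of $C_2$, the ratios
\begin{equation}\label{eq:small}
\frac ha,\qquad\frac\nu{a\delta},\qquad\frac a{hn}=\frac\nu{a^2},\qquad\frac\tau n
\end{equation}
are as small as we wish. There are two cases.

If $a>m_0\tau h$, take $m=\lceil a/(\tau h)\rceil$, so that $a/h\le m\tau\le2a/h$. Let
\[
f(t)=\frac a{3\sqrt m}\re\Big(e^{-\zeta/2}\sigma\Big(\frac t{m\tau}\Big)\Big),\qquad\text{so that}\qquad SWf(t)=\frac a3\,\Phi_m\Big(\sigma\Big(\frac t{m\tau}\Big)\Big).
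\]
Since $|\zeta|e^{\rho/2}\le3$, we have $\sqrt mL_f\le h$. By \eqref{eq:small}, the record contains the first turn of the spiral and samples it finely. Lemma \ref{lem:spiral} gives (i), as well as $\|Q_0P_1y\|\gtrsim\|y\|$ on $V$.

If $a\le m_0\tau h$, take $m=4$. Let $\gamma$ start at the origin, go once around the boundary of $[0,a/(8m_0)]^2$ at speed $h/2$, and then stay at the origin. The circuit takes time at most $\tau$. Put $(f(t),f(t+\tau))=\gamma(t)$ for $0\le t\le\tau$, and $f=0$ after time $2\tau$. Then $\sqrt mL_f\le h$, and $\X$ is the boundary of this square in the plane $V$ of the first two coordinates. So (i) holds, and direct computation gives $\|Q_0P_1y\|=\|y\|/2$ on $V$.

In both cases
\[
\sum_i\|S_i\|\lesssim a^2/h,\qquad\sum_i\langle S_i,y\rangle^2\asymp a^3/h=n\nu\quad\text{for unit }y\in V .
\]
The upper bounds follow from geometric decay in the first case, and from counting nonzero rows in the second. The lower bound follows by summing over the first turn of the spiral, or over the two sides of the square that lie on the axes. This gives (ii). In both cases $m\tau/n$ is small by \eqref{eq:small}, and in particular $N\le2n$.

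Now define $\epsilon_i$ by \eqref{eq:noise} for all $i$. The average of $E_iE_i^\top$ over $m\tau$ consecutive rows is $\delta^2P_1/4$. Hence
\[
\Big\|W-\frac{\delta^2}4P_1\Big\|\le\delta^2\frac{m\tau}n+\frac{2\delta}n\sum_i\|S_i\|\lesssim\delta^2\Big(\frac{m\tau}n+\frac\nu{a\delta}\Big).
\]
By \eqref{eq:small}, (iii) holds with $w=\delta^2$. The first term of \eqref{eq:crit} is $cC_1^{-5/3}F_2$, which is at least $2(\delta+h)$ for large $C_2$.
\end{proof}

\subsection{Silhouettes}

For $t>0$, the curve $\X$ has a $t$-net of at most $(n-1)h/(2t)+1$ points. By \eqref{eq:count}, the weights of $\phi^{(q)}(D_f)$ in degree $k$ are therefore summable when $q>k+1$.

\begin{proof}[Proof of Theorem \ref{thm:sil}]
(a) Let $M$ be a large integer, $K=\lceil16\pi(4\pi M)^q\rceil$ and $\tau=M+3K$. Define a unit-speed path $\gamma:[0,\tau]\to\R^2$ from the origin as follows. It goes once around the circle of circumference $M$ centered at $(M/(2\pi),0)$. It then follows the horizontal axis to $(-K,0)$, and at each $(-j,0)$, $1\le j\le K$, it goes around a circle of circumference one tangent to the axis. Finally it returns along the axis. Take $T=N=3\tau$, put $(f(t),f(t+\tau))=\gamma(t)$ on $[0,\tau]$, and let $f=0$ on $[2\tau,3\tau]$. Then $n=\tau+1$, $L_f\le1$, $SWf(t)=(\gamma(t),0)$ and $XP=X$.

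The cloud $X$ consists of a regular $M$-gon and the points $(-j,0)$. At each scale, the leftmost of the points $(-j,0)$ is either isolated, or its link is a cone with apex at its right neighbor. So these points can be deleted one by one without changing persistent $H_1$. In the polygon, the vertices of a shortest arc joining the ends of any Rips edge span a simplex. Hence $H_1$ is generated at every scale by the polygon itself, and $D_X$ has at most one point. By Lemma \ref{lem:wind} for the large circle and \eqref{eq:stab}, it has a point of persistence at least $M/(4\pi)-1$. Thus $\|\phi^{(q)}(D_X)\|_\infty\ge M/(8\pi)-1/2$.

Since $d_B(D_X,D_f)\le1/2$, at most one point of $D_f$ has persistence above one, and its persistence is at most $M$. By Lemma \ref{lem:wind} for the small circles, $D_f$ has $K$ points of persistence at least $1/(4\pi)$. So
\[
\|\phi^{(q)}(D_f)\|_\infty\le\frac12+\frac{M^{q+1}(4\pi)^q}K\le\frac12+\frac M{16\pi}.
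\]
The silhouettes differ by at least $M/(16\pi)-1$, while $n$ is at most $M^q$ times a constant depending on $q$.

(b) Fix $B>\mathcal B$ and a matching of $D_X$ with $D_f$ whose pairs have costs $e_j\le B$. At most $n^{k+1}$ pairs involve a point of $D_X$. Each other pair joins a point of $D_f$ to the diagonal, and we may take its cost to be half the persistence. For $t\le B$ the net above has at most $nB/t$ points, since $h/2\le B$. So \eqref{eq:count} gives
\[
\sum_je_j^q\le n^{k+1}B^q+\int_0^Bqt^{q-1}(nB/t)^{k+1}\,dt\le(1+q)\,n^{k+1}B^q .
\]
Hence $\|e\|_q\le2n^{(k+1)/q}B$.

Suppose first that there are finitely many pairs. Move each point linearly to its partner in unit time. Let $p_j$, $\Lambda_j$ and $\phi$ denote the persistences, the tents and the silhouette during this motion, the last two at a fixed argument. Then $|\dot p_j|\le2e_j$, $|\dot\Lambda_j|\le e_j$ and $|\Lambda_j-\phi|\le\|p\|_q/2$. At almost every time, H\"older's inequality gives
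\[
|\dot\phi|=\frac{\big|\sum_jp_j^q\dot\Lambda_j+q\sum_jp_j^{q-1}\dot p_j(\Lambda_j-\phi)\big|}{\|p\|_q^q}\le B+q\|e\|_q .
\]
The vector $p$ can vanish only at the ends of the motion, where $\phi$ is continuous because $0\le\phi\le\|p\|_q/2$. Integrating proves the bound. For infinitely many pairs, apply this to finite subfamilies and pass to the limit, using the summability of the weights. Finally let $B\downarrow\mathcal B$.
\end{proof}

\end{document}
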